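# Sharp worst-case tails of the restricted likelihood ratio test for pathway effects with a fixed kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machine regression decides whether a set of genes affects a continuous outcome by testing one variance component in a Gaussian linear mixed model. The restricted likelihood ratio statistic $D$ is commonly referred to the mixture $0.5\chi_0^2+0.5\chi_1^2$, although its null law depends on the whole spectrum of the kernel matrix. We determine how heavy its null tail can be, over all sample sizes, covariate designs and kernel matrices, when the kernel is fixed before the outcome is seen.

First, $P(D>x)\le e^{-x/2}$ for every $x>0$. The reciprocal of the maximized likelihood ratio is therefore a valid finite-sample p-value. Second, the supremum of $P(D>x)$ over all designs is asymptotic to $\sqrt{2/(\pi e)}\,e^{-x/2}$ as $x\to\infty$, so the mixture can understate p-values by an unbounded factor. Third, if the error variance is known, the supremum equals the mixture tail exactly for all $x\ge x_0$, where $x_0$ is an absolute constant that we do not compute. With unknown error variance, the mixture is asymptotically valid at each $x>x_0$ if the effective rank of the kernel is of smaller order than the residual degrees of freedom.

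**Keywords:** Chi-bar-square distribution; Kernel machine; Least favourable design; Mixed model; Pathway analysis; Restricted maximum likelihood

## 1. Introduction

Genes in a pathway may have a joint effect on a clinical outcome even when no single gene has a detectable one. Goeman et al. (2004) represented this effect by a random effect. Liu et al. (2007) allowed it to be nonlinear by identifying a kernel machine with a linear mixed model. In both formulations, absence of a pathway effect means that one variance component is zero.

Kim et al. (2013) proposed a profile restricted likelihood ratio test of this hypothesis for kernel matrices that are not block diagonal. Following Self and Liang (1987) and Claeskens (2004), they calibrated it by $0.5\chi_0^2+0.5\chi_1^2$. Their simulations gave sizes at or slightly below the nominal level. A pathway study, however, involves hundreds of kernel matrices, often with more genes than subjects, and uses very small levels. What it needs is a calibration that holds for every kernel matrix, far into the tail.

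Existing theory does not supply such a calibration in closed form. Crainiceanu and Ruppert (2004) expressed the exact null law through the eigenvalues of the design, so that it can be simulated one design at a time. They showed that the mixture is generally not the limit law, and found it conservative in their examples. Zhang et al. (2024) and Ekvall and Bottai (2025) obtained uniform approximations by using score statistics, under spectral conditions. Zhang et al. (2025) obtained finite-sample validity from the split likelihood ratio of Wasserman et al. (2020), which divides the data in two. Shedden and Ekvall (2026) describe uniformly valid calibration of likelihood ratio intervals near the boundary as an open question. The recent theory of Qaqish et al. (2026) for the Gaussian kernel concerns estimation when an effect is present. We know of no earlier determination of the worst-case null tail.

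Our goal is to find this worst case for an arbitrary fixed kernel matrix. We show that the ordinary restricted likelihood ratio, computed from all the data, can be compared with the threshold $1/\alpha$ used for the split ratio. We find the best possible improvement of this threshold as $\alpha\to0$. We also show that, with known error variance and at all sufficiently small levels, the mixture gives exactly the least favourable tail.

Section 2 defines the model and the statistics. Section 3 states the main theorems. Section 4 derives tests and confidence sets, Section 5 gives numerical values, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Semiparametric regression

The model is

$$Y=X\beta+\mathbf r(Z)+\epsilon,\qquad \mathbf r(Z)\sim\mathcal N(0,\tau\mathbf K),\qquad \epsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$

with $\mathbf r(Z)$ and $\epsilon$ independent. Here $Y$ contains the outcomes of $n$ subjects, $X$ contains clinical covariates, and $\mathbf K$ is a positive semidefinite matrix computed from the expression levels $Z$ of $p$ genes. We condition on $X$ and $Z$ and place no restriction on $p$. Any kernel parameter, such as the scale $\rho$ of the Gaussian kernel, is fixed without reference to $Y$. The null hypothesis is $H_0:\tau=0$.

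Let $N=n-\operatorname{rank}(X)\ge1$. Choose an $n\times N$ matrix $O$ with orthonormal columns such that

$$O^TX=0,\qquad O^T\mathbf KO=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \lambda_1\le\dots\le\lambda_N.$$

The restricted likelihood is the likelihood of $y=O^TY$. Its coordinates are independent $\mathcal N\{0,\sigma^2(1+t\lambda_i)\}$, where $t=\tau/\sigma^2$. Every nonnegative spectrum can occur, for example with a linear kernel and $p\ge N$. Write

$$v_i(t)=\frac1{1+t\lambda_i},\qquad w_i(t)=1-v_i(t),\qquad \psi(t)=\sum_i\log(1+t\lambda_i).$$

After profiling out $\sigma^2$, twice the maximized log restricted likelihood ratio is (Crainiceanu and Ruppert, 2004)

$$D=\sup_{t\ge0}f(t),\qquad f(t)=-N\log\frac{\sum_iv_i(t)y_i^2}{\sum_iy_i^2}-\psi(t).\tag{2}$$

If $\sigma^2$ is known, we scale it to one, and the statistic is

$$D^\circ=\sup_{t\ge0}f^\circ(t),\qquad f^\circ(t)=\sum_iw_i(t)y_i^2-\psi(t).\tag{3}$$

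Probabilities involving $D$ and $D^\circ$ are computed under $H_0$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The mixture has tail $\bar\Phi(\sqrt x)$ at $x>0$.

## 3. Properties of the null distribution

The first result holds without any condition on the design.

**Theorem 1.** *For every $n$, $X$, $\mathbf K$ and $x>0$,*

$$P(D>x)\le e^{-x/2},\qquad P(D^\circ>x)\le\min\Big\{1,\sqrt{\frac{\pi}{2x}}\Big\}e^{-x/2}.$$

*The first bound also holds for an indefinite symmetric $\mathbf K$, with the supremum in (2) restricted to $1+t\lambda_1>0$.*

Thus $D$ is stochastically smaller than $\chi^2_2$. For a single value of $t$, the first bound is Markov's inequality. The theorem says that it survives maximization over $t$, although the likelihood may have several modes. The last assertion covers the hyperbolic tangent kernel used by Kim et al. (2013). The proof is in Appendix A.3.

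Next define the worst-case tail and a constant,

$$\alpha^*(x)=\sup_{n,X,\mathbf K}P(D>x),\qquad c^*=\sqrt{\frac2{\pi e}}=0.4839\ldots$$

**Theorem 2.** *For every $x>0$, $\alpha^*(x)\ge c^*e^{-x/2}$. There is an absolute constant $C$ such that, for $x\ge3$,*

$$\alpha^*(x)\le\Big(c^*+C\sqrt{\frac{\log x}{x}}\Big)e^{-x/2}.$$

The lower bound comes from the spectrum $(0,1,\dots,1)$ as $N\to\infty$. It follows that $\alpha^*(x)/\bar\Phi(\sqrt x)\sim2\sqrt{x/e}$. No constant multiple of the mixture p-value is therefore valid for all designs and levels. The proof is in Appendix A.4.

The answer changes when the error variance does not have to be estimated.

**Theorem 3.** *There is an absolute constant $x_0$ such that, for every $x\ge x_0$,*

$$\sup_{n,X,\mathbf K}P(D^\circ>x)=\bar\Phi(\sqrt x).$$

There is no error term, and the same $x_0$ works for every sample size and spectrum. When all nonzero eigenvalues are equal, the upper bound reduces to a known comparison between the signed likelihood root of a gamma variable and a normal variable (Harremoës, 2016). For a general spectrum there is no scalar sufficient statistic. Skewness then lowers the rejection probability, while curvature of the model raises it. The proof in Appendix A.5 shows that the first effect dominates, even when both are arbitrarily small.

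Theorem 3 transfers to $D$ when the effective rank $(\sum\lambda_i)^2/\sum\lambda_i^2$ is small relative to $N$.

**Theorem 4.** *Consider any sequence of designs with $\lambda_N>0$, $N\to\infty$ and $(\sum\lambda_i)^2/\sum\lambda_i^2=o(N)$. For each fixed $x>x_0$,*

$$\limsup P(D>x)\le\bar\Phi(\sqrt x).$$

The rank condition holds if $\operatorname{rank}(\mathbf K)=o(N)$, or if $\operatorname{tr}\mathbf K=O(\lambda_N)$. The spectra need not converge. By Theorem 2, the condition cannot be omitted. The proof is in Appendix A.6.

The theorems rest on two lemmas. Let $\xi\sim\mathcal N(0,I_N)$. Define $F(t)$ and $S(t)$ as the values of $f(t)$ and $tf'(t)$ at $y_i=(1+t\lambda_i)^{1/2}\xi_i$, where the derivative is taken before substituting. So the data move with the parameter at which the likelihood is evaluated. In the known-variance problem we use the same symbols, with $f^\circ$ in place of $f$.

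**Lemma 1.** *Suppose $\lambda_N>0$. In the unknown-variance problem suppose also that $\lambda_1=0$. Almost surely, for each $x>0$ the equation $F(t)=x$ has a unique root $T$, and*

$$F'(T)>0,\qquad \Lambda:=\frac{S(T)}{TF'(T)}\le1.$$

*For each $t_1\ge0$ and almost every $x>0$,*

$$P(D>x)\le P\Big\{\max_{t\le t_1}f(t)\ge x\Big\}+e^{-x/2}E\big[\Lambda_+1\{T>t_1\}\big].\tag{4}$$

*In the known-variance problem, for almost every $x>0$,*

$$P(D^\circ>x)\le e^{-x/2}\min(E\Lambda_+,E\Lambda_-).\tag{5}$$

Here $\Lambda_+$ and $\Lambda_-$ are the positive and negative parts. Bounding a significance level by expected crossings follows Davies (1977), and the change of measure is familiar from sequential analysis (Siegmund, 1985). What is special here is that $F$ crosses each positive level only once, however often $f$ does.

**Lemma 2.** *Let $c_i(t)$, $t\ge0$, be continuous and nondecreasing with $c_i(0)=0$. Put $G(t)=\sum_ic_i(t)(\xi_i^2-1)$ and $|c|^2=\sum_ic_i^2$.*

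*(a) For $\theta,z>0$, $\;P[\sup_t\{-\theta G(t)-\theta^2|c(t)|^2\}>z]\le e^{-z}$.*

*(b) For $b>0$ and $\nu\ge1$, with $C_\nu$ depending only on $\nu$,*

$$\Big\|\sup_t\frac{|G(t)|}{b^2+|c(t)|^2}\Big\|_\nu\le\frac{C_\nu}{b}.$$

Here $\|\cdot\|_\nu$ is the $L^\nu$ norm. The proof adapts the first-passage argument for the inequality of Ville (1939), using stochastic ordering in place of the martingale property. The lemmas are proved in Appendices A.1 and A.2.

## 4. Test for the nonparametric function

### 4.1. A calibration valid for every design

By Theorem 1, $\exp(-D/2)$ is a valid p-value. It requires only the maximized restricted likelihoods under the two hypotheses. Since $D$ depends on $y$ only through its direction, validity extends to spherically symmetric errors with no atom at zero.

By Theorems 1 and 2, for $\alpha<c^*$ the smallest critical value $x_\alpha$ that is valid for all designs satisfies

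$$2\log(1/\alpha)-\log(\pi e/2)\le x_\alpha\le2\log(1/\alpha).$$

The two ends differ by less than $1.46$. As $\alpha\to0$, the difference between $x_\alpha$ and the lower end tends to zero.

If $k$ prespecified kernels or values of $\rho$ are tried, then $\min\{1,k\exp(-\max_jD_j/2)\}$ is a valid p-value by the union bound.

### 4.2. Confidence sets for the variance ratio

**Corollary 1.** *Under model (1), for every design, every true value of $t=\tau/\sigma^2\ge0$ and every $\alpha\in(0,1)$, the set*

$$\{t\ge0:\ D-f(t)\le2\log(2/\alpha)\}$$

*has coverage probability at least $1-\alpha$.*

For one kernel, this gives a likelihood ratio confidence set with a single cutoff that is valid on, near and far from the boundary. It transforms into a set for $\tau/(\tau+\sigma^2)$. The proof is in Appendix A.7.

## 5. Numerical illustration

Table 1 evaluates the formulas in Theorem 1 and Appendix A.4; no simulation is involved. The third row is the Bonferroni level for the 277 pathways analysed by Kim et al. (2013).

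**Table 1.** Calibration of $D$ over all designs, with unknown error variance.

| Nominal level | Mixture cutoff | Its worst-case size is at least | Every cutoff valid for all designs exceeds | Valid cutoff from Theorem 1 |
|---|---|---|---|---|
| $0.05$ | 2.706 | $0.126$ | 4.54 | 5.992 |
| $0.01$ | 5.412 | $0.032$ | 7.75 | 9.211 |
| $0.05/277$ | 12.72 | $8.3\times10^{-4}$ | 15.78 | 17.24 |
| $2.5\times10^{-6}$ | 20.84 | $1.4\times10^{-5}$ | 24.34 | 25.80 |

## 6. Discussion

The worst-case tail has order $e^{-x/2}$ when the error variance is estimated and order $x^{-1/2}e^{-x/2}$ when it is known. The spectrum $(0,1,\dots,1)$ explains the difference. With unknown $\sigma^2$, increasing the variance in all directions but one is equivalent to decreasing it in that one direction. A single small contrast can then give a large likelihood ratio. Kernels of nearly full rank, as arise when genes outnumber subjects, allow this mechanism.

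Some questions remain. We have not computed $x_0$, so Theorems 3 and 4 do not certify the mixture at a specified level such as $0.05$. We conjecture that Theorem 3 holds for all $x>0$. We also conjecture that the limit of the spectra $(0,1,\dots,1)$ gives $\alpha^*(x)$ exactly. For a particular design, simulating the exact null law can give a less conservative test than Theorem 1. Finally, our results do not cover maximization over a continuum of values of $\rho$, or models with further variance components.

## References

Claeskens G. Restricted likelihood ratio lack-of-fit tests using mixed spline models. *Journal of the Royal Statistical Society, Series B*. 2004; 66:909–926.

Crainiceanu CM, Ruppert D. Likelihood ratio tests in linear mixed models with one variance component. *Journal of the Royal Statistical Society, Series B*. 2004; 66:165–185.

Davies RB. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*. 1977; 64:247–254.

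Ekvall KO, Bottai M. Uniform inference in linear mixed models. 2025; arXiv:2507.19633.

Goeman JJ, van de Geer SA, de Kort F, van Houwelingen HC. A global test for groups of genes: testing association with a clinical outcome. *Bioinformatics*. 2004; 20:93–99.

Harremoës P. Bounds on tail probabilities for negative binomial distributions. *Kybernetika*. 2016; 52:943–966.

Kim I, Pang H, Zhao H. Statistical properties on semiparametric regression for evaluating pathway effects. *Journal of Statistical Planning and Inference*. 2013; 143:745–763.

Liu D, Lin X, Ghosh D. Semiparametric regression of multidimensional genetic pathway data: least-squares kernel machines and linear mixed models. *Biometrics*. 2007; 63:1079–1088.

Qaqish A, Banerjee S, Li D. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. 2026; arXiv:2610.10080.

Self SG, Liang KY. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association*. 1987; 82:605–610.

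Shedden M, Ekvall KO. Score-based confidence intervals for variance-covariance parameters in linear mixed models. 2026; arXiv:2610.04181.

Siegmund D. *Sequential Analysis: Tests and Confidence Intervals*. Springer; New York: 1985.

Stein C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*. 1972; 2:583–602.

Ville J. *Étude critique de la notion de collectif*. Gauthier-Villars; Paris: 1939.

Wasserman L, Ramdas A, Balakrishnan S. Universal inference. *Proceedings of the National Academy of Sciences*. 2020; 117:16880–16890.

Zhang Y, Ekvall KO, Molstad AJ. Fast and reliable confidence intervals for a variance component. 2024; arXiv:2404.15060.

Zhang Y, Ekvall KO, Molstad AJ. Universal inference for variance components. 2025; arXiv:2509.00255.

## Appendix A. Technical complements

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Tail probabilities are right-continuous in $x$, so it suffices to prove a continuous upper bound for almost every $x$.

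We also use the identity

$$1+t\lambda_i=(1+t\lambda_1)\{1+t'(\lambda_i-\lambda_1)\},\qquad t'=\frac t{1+t\lambda_1}.$$

A common factor in the variances does not affect (2). Replacing each $\lambda_i$ by $\lambda_i-\lambda_1$ therefore cannot decrease $D$, even if $\lambda_1<0$. If all eigenvalues are equal, $D=0$. For upper bounds on $D$ we may thus assume $0=\lambda_1<\lambda_N$. For $D^\circ$ we may assume $\lambda_N>0$.

### A.1. Proof of Lemma 1

*Unknown variance.* Put

$$W_i=\frac{N\xi_i^2}{\sum_j\xi_j^2},\qquad Q=\frac1N\sum_i\lambda_iW_i,\qquad u_i=(1+tQ)v_i.$$

Direct calculation gives

$$F=N\log(1+tQ)-\psi=\sum_i\log u_i,\qquad tF'=\frac{\sum_i(u_i-1)}{1+tQ},\qquad S=\frac{\sum_iu_i(1-W_i)}{1+tQ}.\tag{A.1}$$

Since $u-1\ge\log u$, we have $F'>0$ wherever $F>0$. Also $F(0)=0$, and $F(t)\to\infty$ because $Q>0$ almost surely and $\lambda_1=0$. Hence $T$ exists and is unique. Since $\sum W_i=\sum W_i/u_i=N$, the Cauchy–Schwarz inequality gives $\sum u_iW_i\ge N$. This is the inequality $\Lambda\le1$.

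*Known variance.* Put $a_i=t\lambda_i$ and

$$B(t)=\sum_i\{\log(1+a_i)-w_i\}=\sum_i\Big(\frac{w_i^2}2+\frac{w_i^3}3+\cdots\Big).$$

Then

$$F=\sum_ia_i\xi_i^2-\psi,\qquad tF'=F+B,\qquad S=\sum_iw_i(\xi_i^2-1),\qquad tF'-S=\sum_ia_iw_i\xi_i^2.\tag{A.2}$$

Again $F(0)=0$ and $F(t)\to\infty$, and the same conclusions follow. In both problems, $\{T>t\}=\{F(t)<x\}$.

*Crossings.* Let $P_t$ be the law of $y$ with variance ratio $t$. Integrating out the radius shows that $e^{f(t)/2}$ is the likelihood ratio of the direction $y/|y|$ under $P_t$ relative to $P_0$. Both $f(t)$ and $f'(t)$ are functions of this direction.

Let $U(x)$ count the points $t>t_1$ with $f(t)=x$ and $f'(t)>0$. Take a Borel function $\gamma\ge0$ that vanishes on $(-\infty,0]$. The one-dimensional area formula, a change of measure and Tonelli's theorem give

$$\begin{aligned}
\int\gamma(x)E_0U(x)\,dx
&=\int_{t_1}^\infty E_0[\gamma\{f(t)\}f'(t)_+]\,dt\\
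&=E\int_{t_1}^\infty\gamma\{F(t)\}e^{-F(t)/2}S(t)_+\frac{dt}t\\
&=\int\gamma(x)e^{-x/2}E[\Lambda_+1\{T>t_1\}]\,dx.
\end{aligned}$$

The last line substitutes $x=F(t)$. This identifies $E_0U(x)$ for almost every $x$.

The critical values of $f$ form a null set. By Fubini's theorem, almost every $x$ is almost surely not a critical value. For such $x$, the event $\max_{t\le t_1}f<x<D$ implies $U(x)\ge1$. This proves (4).

For known variance, $e^{f^\circ(t)/2}$ is the likelihood ratio of $y$ itself, and the same proof applies with $t_1=0$. Since $f^\circ(t)\to-\infty$, the event $D^\circ>x$ also forces a downcrossing. Counting downcrossings replaces $\Lambda_+$ by $\Lambda_-$, which proves (5). ∎

### A.2. Proof of Lemma 2

Let $\tilde P_t$ make the $\xi_i$ independent centred normal variables with variances $\{1+2\theta c_i(t)\}^{-1}$. Its density $M_t$ relative to $P$ satisfies

$$\log M_t=-\theta G-\sum_i\{\theta c_i-\tfrac12\log(1+2\theta c_i)\}\ge-\theta G-\theta^2|c|^2.$$

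Fix $0=t_0<t_1<\dots<t_k$, and let $\mathcal A_j=\bigcup_{l\le j}\{M_{t_l}>e^z\}$, so that $\mathcal A_0$ is empty. Each $\mathcal A_j$ is preserved when any $\xi_i^2$ is decreased. Hence $\tilde P_t(\mathcal A_j)$ is nondecreasing in $t$, and

$$\tilde P_{t_j}(\mathcal A_j)\ge\tilde P_{t_{j-1}}(\mathcal A_{j-1})+e^zP(\mathcal A_j\setminus\mathcal A_{j-1}).$$

Summation gives $P(\mathcal A_k)\le e^{-z}$. Passing to a countable dense set of times proves (a).

On the interval where $\theta|c(t)|\le1/4$, use instead the variances $\{1-2\theta c_i(t)\}^{-1}$. Now $\log M_t\ge\theta G-2\theta^2|c|^2$, and the same argument applies to increasing events. Taking $\theta=1/(4b)$ in both bounds gives

$$P\Big\{\sup_{t:|c(t)|\le b}|G(t)|>4b(z+1/8)\Big\}\le2e^{-z}.$$

This supremum therefore has $L^\nu$ norm at most $C_\nu b$. Apply this with $2^jb$ in place of $b$, for $j\ge0$. The norm in (b) is then at most $\sum_jC_\nu2^jb/(4^{j-1}b^2)$. ∎

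### A.3. Proof of Theorem 1

Both bounds $e^{-x/2}$ follow from Lemma 1 with $t_1=0$, because $\Lambda\le1$.

In the known-variance problem, $\Lambda=S(T)/\{x+B(T)\}$ and $\sum w_i^2\le2B$. If $\Lambda<-z$ with $z>0$, then for $\theta=z/2$,

$$-\theta S(T)-\theta^2\sum_iw_i(T)^2>xz^2/2.$$

Lemma 2(a) gives $P(\Lambda<-z)\le e^{-xz^2/2}$. Hence $E\Lambda_-\le\sqrt{\pi/(2x)}$, and (5) completes the proof. ∎

### A.4. Proof of Theorem 2

Let $h(u)=u-1-\log u$.

**Step 1: the lower bound.** Take the spectrum $(0,1,\dots,1)$ and write $W=Ny_1^2/\sum y_i^2$. Then

$$f(t)=\log(1+t)-N\log(1+tW/N)\ge\log(1+t)-tW.$$

So $D\ge h(W)$ when $W<1$. Let $\omega\in(0,1)$ solve $h(\omega)=x$, that is, $\omega e^{-\omega}=e^{-x-1}$. As $N\to\infty$, $W$ converges in law to $\chi_1^2$. Therefore

$$\alpha^*(x)\ge P(\chi_1^2<\omega)\ge2\sqrt\omega\,\phi(\sqrt\omega)=c^*e^{-x/2}.$$

Table 1 uses the first of these inequalities.

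**Step 2: the smallest eigenvalues.** For the upper bound we estimate $E\Lambda_+$. Evaluate (A.1) at $T$. Then $u_1\ge\dots\ge u_N$ and

$$\Lambda=\frac1H\sum_iu_i(1-W_i),\qquad H=\sum_i(u_i-1)=x+\sum_ih(u_i).$$

The length and direction of $\xi$ are independent, so $W_i=E(\xi_i^2\mid W_1,\dots,W_N)$. By Jensen's inequality, for every convex $\Xi$,

$$E\,\Xi(W_1,\dots,W_N)\le E\,\Xi(\xi_1^2,\dots,\xi_N^2).\tag{A.3}$$

Let $k=\min(N,\lfloor x/\log x\rfloor)$ and $\delta=e^{-x/k}\le1/x$. The inequality $h(u)\ge(1-\delta)u+\log\delta$ gives $H\ge(1-\delta)\sum_{i\le k}u_i$. With $\pi_i(t)=v_i(t)/\sum_{j\le k}v_j(t)$, it follows that

$$\frac1H\Big\{\sum_{i\le k}u_i(1-W_i)\Big\}_+\le\frac1{1-1/x}\sum_{i\le k}\pi_i(T)(1-W_i)_+.\tag{A.4}$$

We show that the randomness of $T$ cannot increase the mean of the last sum. Put $\mu_i(t)=E[(1-W_i)_+1\{T>t\}]$. The $\pi_i$ are bounded rational functions, so they have bounded variation, and

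$$E\sum_{i\le k}\pi_i(T)(1-W_i)_+=E(1-W_1)_++\int_0^\infty\sum_{i\le k}\pi_i'(t)\mu_i(t)\,dt.$$

By (A.1), $\{T>t\}$ is the event that $Q$ is below a deterministic threshold. Let $i<j$, and let $\tilde Q$ be obtained from $Q$ by exchanging $W_i$ and $W_j$. If $W_j<W_i$, then $(1-W_j)_+\ge(1-W_i)_+$ and $Q\le\tilde Q$. Pairing each outcome with its exchanged version shows that $\mu_j(t)\ge\mu_i(t)$.

On the other hand, $t\pi_i'=\pi_i(v_i-\sum_{j\le k}\pi_jv_j)$. Thus $t\sum\pi_i'\mu_i$ is the covariance, under the weights $\pi_i$, of a nonincreasing sequence and a nondecreasing sequence. It is nonpositive. By (A.3), the mean of (A.4) is at most

$$\frac{E(1-\xi_1^2)_+}{1-1/x}=\frac{2\phi(1)}{1-1/x}=\frac{c^*}{1-1/x}.\tag{A.5}$$

If $k=N$, the proof is complete.

**Step 3: the remaining eigenvalues.** Suppose $k=\lfloor x/\log x\rfloor<N$. Let $l=\lceil N/2\rceil$ and define

$$c_i(t)=\min\{v_i(t)/v_l(t),2\}-1,\qquad d_i=(u_i-2u_l)_+.$$

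Then $|c_i|\le1$ and $u_i=u_l+u_lc_i(T)+d_i$. We claim that

$$u_l\{k+|c(T)|^2\}+\sum_id_i\le CH.\tag{A.6}$$

Since $u_l$ is a median and $h$ is monotone on each side of 1, we have $Nh(u_l)\le2H$.

- If $u_l\notin[3/4,2]$, then $h(u_l)\ge c(1+u_l)$, so $N(1+u_l)\le CH$. The claim follows from $k+|c(T)|^2\le2N$ and $\sum d_i\le\sum u_i=N+H$.
- If $u_l\in[3/4,2]$, then $d_i\le(u_i-3/2)_+\le Ch(u_i)$ and $c_i(T)^2\le C\{h(u_i)+h(u_l)\}$. The claim follows by summation and $k\le x\le H$.

Insert the decomposition of $u_i$ into $\sum_{i>k}u_i(1-W_i)$. For the constant part use $\sum_i(1-W_i)=0$. For the nonincreasing sequence $d_i$ use summation by parts. By (A.6),

$$\begin{aligned}
\frac1H\Big|\sum_{i>k}u_i(1-W_i)\Big|\le{}&\frac Ck\Big|\sum_{i\le k}(1-W_i)\Big|
+C\sup_t\frac{|\sum_{i>k}c_i(t)(1-W_i)|}{k+|c(t)|^2}\\
&+C\max_{j>k}\frac1j\Big|\sum_{k<i\le j}(1-W_i)\Big|.
\end{aligned}$$

Each term on the right is convex in $W$. By (A.3), we may replace $W_i$ by $\xi_i^2$ when bounding its mean. Each mean is then at most $C/\sqrt k$:

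- For the first term, compute the variance.
- For the second, apply Lemma 2(b) with $b=\sqrt k$, separately to $c_i$ for $i<l$ and to $-c_i$ for $i>l$. These functions are nondecreasing and start at zero.
- For the third, apply Doob's $L^2$ inequality on the blocks $2^ak<j\le2^{a+1}k$ and sum over $a\ge0$.

Together with (A.5), this gives $E\Lambda_+\le c^*+C\sqrt{(\log x)/x}$. Lemma 1 completes the proof. ∎

### A.5. Proof of Theorem 3

If all $\lambda_i=1$, then $D^\circ=Nh(V)1\{V>1\}$ with $V=N^{-1}\sum y_i^2$. By the central limit theorem, $P(D^\circ>x)\to\bar\Phi(\sqrt x)$. It remains to prove the upper bound.

Use the notation of (A.2), and assume throughout that $x$ exceeds a large absolute constant. Put

$$J=e^{x/2}\bar\Phi(\sqrt x)\asymp x^{-1/2}.$$

By (5), it suffices to prove

$$\tfrac12E|\Lambda|\le J.\tag{A.7}$$

We follow the method of Stein (1972), with a differential operator chosen to be exact in the limit just described.

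**Step 1: a measure of skewness.** Define

$$s(t)=\sum_iw_i^2,\qquad m(t)=B-s/2=\sum_i\Big(\frac{w_i^3}3+\frac{w_i^4}4+\cdots\Big).$$

Then $tB'=s=2(B-m)$ and $tm'=\sum w_i^3\le3m$. Consequently $t\{\log(m/B^2)\}'\le4m/B-1$, so $m/B^2$ is nonincreasing while $m/B\le1/4$. This implies

$$\frac{m(t')}{B(t')^2}\le4\frac{m(t)}{B(t)^2}\qquad(0<t\le t').\tag{A.8}$$

Indeed, (A.8) is immediate if $m/B<1/4$ on $[t,t']$. Otherwise let $t''$ be the first point of $[t,t']$ with $m/B\ge1/4$. Then $m(t)/B(t)^2\ge1/\{4B(t'')\}\ge m(t')/\{4B(t')^2\}$.

The function $B$ increases from 0 to $\infty$. Let $m_0\in(0,x)$ be the value of $m$ at the point where $B=x$. By (A.8) and the monotonicity of $m$,

$$m(t)\le4m_0\frac{\{x+B(t)\}^2}{x^2}\ \text{ for all }t,\qquad m(t)\ge\frac{m_0}{16}\ \text{ if }B(t)\ge\frac x2.\tag{A.9}$$

**Step 2: moment bounds.** From now on, functions written without an argument are evaluated at $T$. Set

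$$H=x+B,\qquad\Omega=\sum_iw_i^2(\xi_i^2-1),\qquad\Gamma=\sum_ia_iw_i^2\xi_i^2,$$

$$\eta=\frac{2x}H-1-\Lambda,\qquad\Delta=\frac{\eta^2}x+\frac{4m}{H^2}.$$

By (A.2) and $a_iw_i=w_i^2+a_iw_i^2$,

$$H(1-\Lambda)=\sum_ia_iw_i\xi_i^2=s+\Omega+\Gamma,\qquad\eta=\frac{\Omega+\Gamma-2m}H.\tag{A.10}$$

Since $s\le2H$ and $s+\Omega\ge0$, each of $\Gamma/H$, $|\Omega|/H$ and $|\eta|$ is at most $2+|\Lambda|$.

Differentiation shows that $\frac12\log(1+a/2)-\frac14\log(1+a)\ge\frac18\{\log(1+a)-a/(1+a)\}$ for $a\ge0$. Hence, for fixed $t$ and any $x>0$,

$$P(T>t)=P\{F(t)<x\}\le e^{x/4}Ee^{-F(t)/4}\le e^{x/4-B(t)/8}.\tag{A.11}$$

It follows that, for every $\nu\ge1$,

$$\|H/x\|_\nu\le C_\nu,\qquad\|\Lambda\|_\nu\le C_\nu x^{-1/2},\qquad\|\Omega\|_\nu\le C_\nu\sqrt{m_0},\qquad\Big\|\sum_iw_i^3\xi_i^2\Big\|_\nu\le C_\nu m_0.\tag{A.12}$$

The first bound follows from (A.11). For the other three, apply Lemma 2(b) with $(c_i,b)$ equal to $(w_i,\sqrt x)$, $(w_i^2,\sqrt{m_0})$ and $(w_i^3,m_0)$, respectively. In the last two cases also use Hölder's inequality and the following consequence of (A.9):

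$$\max\Big\{\sum w_i^4,\ \Big(\sum w_i^6\Big)^{1/2}\Big\}\le\sum w_i^3\le3m\le12m_0(H/x)^2.$$

We also have the lower bound

$$\Delta\ge\frac{m_0}{36x^2}\qquad\text{when }|\Lambda|\le1/6.\tag{A.13}$$

If $x/2\le B\le2x$, this follows from (A.9). Otherwise $|\Lambda+\eta|=|x-B|/(x+B)\ge1/3$. Then $|\eta|\ge1/6$, and (A.13) follows from $m_0<x$.

**Step 3: the test function.** For $0\le\zeta\le1$ define

$$g(\zeta)=\int_0^\infty\Big(\frac12e^{-z}-Je^{-\zeta z}\Big)\exp\Big\{-\frac{z^2(1-\zeta^2)}{2x}\Big\}dz.$$

Let $R=\bar\Phi/\phi$ and $\varrho=\{x/(1-\zeta^2)\}^{1/2}$. For $\zeta<1$ we have $g=\varrho\{R(\varrho)/2-JR(\varrho\zeta)\}$. In particular $g(0)=0$. Extend $g$ to $[-1,1]$ as an odd function, and then linearly to $\zeta<-1$ with continuous derivative. Define

$$\mathcal Lg=\zeta g-\frac{1-\zeta^2}x\{(1-\zeta^2)g'-\zeta g\}.$$

Using $R'(z)=zR(z)-1$, we find $(1-\zeta^2)g'-\zeta g=\varrho^2(\zeta g-\zeta/2+J)$ on $[0,1)$. Therefore

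$$\kappa(\zeta):=|\zeta|/2-J-\mathcal Lg(\zeta)=0\qquad(|\zeta|\le1).$$

Put $\ell=(|\zeta|+x^{-1/2})^{-1}$. For $j\le4$, uniformly in $\zeta\in[0,1]$,

$$I_j:=\int_0^\infty z^j\exp\Big\{-\zeta z-\frac{z^2(1-\zeta^2)}{2x}\Big\}dz\asymp\ell^{j+1},$$

as the substitution $z=\ell z'$ shows. Differentiation under the integral gives

$$g'=J(I_1-\zeta I_2/x)+O(1/x),\qquad|g''|\le CJ(I_2+\zeta^2I_4/x^2)+C/x.$$

Since $|\zeta|\ell\le1$, on $[-1,1]$ we obtain

$$|g|\le C,\qquad g'\asymp\ell^2/\sqrt x,\qquad|g''|\le C\ell^3/\sqrt x\quad\text{a.e.}\tag{A.14}$$

Define

$$A_1=(1+\zeta-\zeta^2)g'-\zeta g,\qquad A_2=\zeta\{2A_1+(1-\zeta)g'\},\qquad A_3=2\{(2-\zeta)g'-g\}.$$

For $|\zeta|\le x^{-1/4}$, (A.14) gives $g'\ge c$ and $|\zeta g|\le Cx^{-1/4}$. Hence

$$A_1\asymp\ell^2/\sqrt x,\qquad A_2^2\le CA_1/\sqrt x\qquad(|\zeta|\le x^{-1/4}).\tag{A.15}$$

Write $U\preceq V$ if $|U|\le C(1+|\zeta|)^CV$. By (A.14) and the linear extension, on $(-\infty,1]$ we have

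$$A_2\preceq1,\qquad A_2'\preceq\sqrt x,\qquad A_3\preceq\sqrt x,\qquad A_3'\preceq x,\tag{A.16}$$

$$A_1\preceq1\ \text{ for }|\zeta|>x^{-1/4},\qquad\kappa\preceq|1+\zeta|\,1\{\zeta<-1\}.\tag{A.17}$$

The last bound holds because, for $\zeta\le-1$, $\kappa$ is a polynomial with bounded coefficients that vanishes at $-1$. Below, these functions are evaluated at $\zeta=\Lambda$. By (A.12) and Hölder's inequality, the factors $(1+|\Lambda|)^C$ affect only constants.

**Step 4: integration by parts.** Let $\partial_i$ denote differentiation with respect to $\xi_i^2$, including the dependence through $T$. Differentiating $F(T)=x$ gives

$$\partial_i\log T=-\frac{a_i}H,\qquad\partial_iw_i=-\frac{w_i^2}H,\qquad\partial_iH=-\frac{sa_i}H,\qquad\partial_i\Lambda=\frac{w_i-a_i\dot\Lambda}H,$$

where $\dot\Lambda=(S-\Omega-\Lambda s)/H\preceq1$. Apply the Gaussian identity $E\{(\xi_i^2-1)U\}=2E(\xi_i^2\partial_iU)$ to $U=w_i^jG(\Lambda,H)$, and sum over $i$. For $j=1,2$,

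$$E\Big[G\sum_iw_i^j(\xi_i^2-1)\Big]
=E\Big[\frac2H\Big\{(G_\Lambda-jG)\sum_iw_i^{j+1}\xi_i^2-(\dot\Lambda G_\Lambda+sG_H)\sum_ia_iw_i^j\xi_i^2\Big\}\Big].\tag{A.18}$$

Subscripts on $G$ denote partial derivatives. The two functions $G$ used below are locally Lipschitz and piecewise smooth. For fixed $N$ and $x$, we have $H\ge x$, $-N/x\le\Lambda\le1$ and $a_i\xi_i^2/H\le1+N/x$. So $U$ and $\xi_i^2\partial_iU$ are bounded, which justifies the identity.

Take $j=1$ and $G=g(\Lambda)/H$. Using (A.10), equation (A.18) becomes

$$E(\Lambda g)=E\Big[\frac{2s}{H^2}A_1-\frac2H\Lambda(1-\Lambda)g'+\frac{\Omega A_3}{H^2}\Big].$$

The definitions of $m$ and $\eta$ give

$$\frac{2s}{H^2}=\frac{1-(\Lambda+\eta)^2}x-\frac{4m}{H^2},\qquad\frac2H=\frac{1+\Lambda+\eta}x.$$

Substituting these yields the exact identity

$$\tfrac12E|\Lambda|-J=-E(\Delta A_1)-\frac{E(\eta A_2)}x+E\frac{\Omega A_3}{H^2}+E\kappa.\tag{A.19}$$

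Let $\mathcal E=\{|\Lambda|\le x^{-1/4}\}$. On $\mathcal E$, $\Delta A_1\ge0$. By (A.12), $|\Lambda|\le C/\sqrt x$ with probability at least $1/2$, and on that event $A_1\ge c\sqrt x$. By (A.13),

$$\mathcal G:=E(\Delta A_11_{\mathcal E})\ge cm_0x^{-3/2}.\tag{A.20}$$

We show that $\mathcal G$ dominates the rest of (A.19). Let $M\ge1$ be an absolute constant, chosen in the next step.

**Step 5: the case $m_0\ge M$.** Outside $\mathcal E$, the quantities $\Delta A_1$, $\eta A_2$ and $\kappa$ are all $\preceq1$. By (A.12), $P(\mathcal E^c)\le Cx^{-4}$. Their contributions on $\mathcal E^c$ are thus $O(x^{-2})$.

On $\mathcal E$, $\kappa=0$, and (A.15) gives

$$\frac{|\eta A_2|}x\le\frac{\eta^2A_1}{2x}+\frac{A_2^2}{2xA_1}\le\frac{\Delta A_1}2+Cx^{-3/2}.$$

Finally, (A.12) and (A.16) give $E|\Omega A_3/H^2|\le C\sqrt{m_0}\,x^{-3/2}$. Hence

$$\tfrac12E|\Lambda|-J\le\{-cm_0+C(1+\sqrt{m_0})\}x^{-3/2}.$$

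The constants do not depend on $M$. Fix $M$ so that the right side is negative for all $m_0\ge M$.

**Step 6: the case $m_0<M$.** Now $m_0$ may be arbitrarily small, so every error must be bounded by a multiple of $m_0$. We first show that

$$\|\Gamma/H\|_\nu\le C_\nu m_0/x.\tag{A.21}$$

If $m\le64M$, then $\log(1+a_i)\le m+3/2\le C$ for all $i$. So $a_i\le Cw_i$ and $\Gamma\le C\sum w_i^3\xi_i^2$, and (A.12) applies.

If $m>64M$, then (A.9) gives $H/x>z:=4\sqrt{M/m_0}\ge4$. By (A.11), this event has probability at most

$$e^{-x(z-3)/8}\le e^{-x/(8\sqrt{m_0})}\le C_\nu(m_0/x)^{2\nu}.$$

On it we use $\Gamma/H\le2+|\Lambda|$ and the Cauchy–Schwarz inequality. This proves (A.21).

Combining (A.9), (A.10), (A.12) and (A.21),

$$\|\eta-\Omega/H\|_\nu\le\frac{C_\nu m_0}x,\qquad\|\eta\|_\nu\le\frac{C_\nu\sqrt{m_0}}x,\qquad\|\Delta\|_\nu\le\frac{C_\nu m_0}{x^2}.$$

By (A.17), $E(|\Delta A_1|1_{\mathcal E^c})\le Cm_0/x^2$. When $\Lambda<-1$, we have $\eta=2x/H+|1+\Lambda|$, so $|1+\Lambda|\le\eta\le\eta^2H/(2x)$. Thus also $E|\kappa|\le Cm_0/x^2$. Identity (A.19) now reads

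$$\tfrac12E|\Lambda|-J=-\mathcal G+E(\Omega G)+O(m_0/x^2),\qquad G=\frac{A_3}{H^2}-\frac{A_2}{xH}.$$

By (A.16), $H\ge x$ and $s\le2H$, each of $G$, $G_\Lambda$ and $sG_H$ is $\preceq1/x$. Apply (A.18) with $j=2$. Since $\sum w_i^3\xi_i^2\le\Gamma$, (A.21) gives

$$|E(\Omega G)|\le\frac CxE\Big\{(1+|\Lambda|)^C\frac\Gamma H\Big\}\le\frac{Cm_0}{x^2}.$$

With (A.20), we conclude that

$$\tfrac12E|\Lambda|-J\le m_0(-cx^{-3/2}+Cx^{-2}).$$

This is negative once $x$ exceeds an absolute constant. Hence (A.7) holds in both cases. ∎

### A.6. Proof of Theorem 4

The statistic $D$ is unchanged by rescaling the spectrum, so normalize $\sum\lambda_i^2=1$. The hypothesis becomes $\sum\lambda_i=o(\sqrt N)$. Then $\lambda_1=o(N^{-1/2})$, and subtracting $\lambda_1$ from all eigenvalues changes $\sum\lambda_i^2$ by $o(1)$. After normalizing again, we may assume $\lambda_1=0$. We may also take $\sigma^2=1$.

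Fix a positive integer $t_1$. Uniformly in $t\le t_1$,

$$\sum w_iy_i^2\le t_1\sum\lambda_iy_i^2=o_P(\sqrt N),\qquad N\Big/\sum y_i^2=1+O_P(N^{-1/2}).$$

Expanding the logarithm in (2) gives $\max_{t\le t_1}|f(t)-f^\circ(t)|=o_P(1)$. In the same way, $F(t_1)$ in (A.1) differs by $o_P(1)$ from $F(t_1)$ in (A.2). Since every $\lambda_i\le1$,

$$B(t_1)=\sum_i\int_0^{t_1}\frac{\lambda_i^2t}{(1+\lambda_it)^2}\,dt\ge\log(1+t_1)-1.$$

Take $x_0\le x''<x'<x$, choosing $x'$ so that (4) holds at $x'$ for every design in the sequence and every integer $t_1$. By (4), $\Lambda\le1$, Theorem 3 and (A.11) at level $x'+1$,

$$\limsup P(D>x)\le\bar\Phi(\sqrt{x''})+\exp\Big\{\frac{x'+1}4-\frac{\log(1+t_1)-1}8\Big\}.$$

Let $t_1\to\infty$ and then $x''\uparrow x$. ∎

### A.7. Proof of Corollary 1

Let $t_*$ be the true ratio. The variables $v_i(t_*)^{1/2}y_i$ are independent $\mathcal N(0,\sigma^2)$. Under a candidate value $t$, their variances are proportional to $1+(t-t_*)\lambda_i'$, where $\lambda_i'=\lambda_iv_i(t_*)$.

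Therefore $\sup_{t\ge t_*}\{f(t)-f(t_*)\}$ is a null statistic of the form (2) with spectrum $(\lambda_i')$. Similarly, $\sup_{0\le t\le t_*}\{f(t)-f(t_*)\}$ is at most a null statistic with spectrum $(-\lambda_i')$. By Theorem 1, each exceeds $2\log(2/\alpha)$ with probability at most $\alpha/2$. ∎
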